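\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\begin{document}

\begin{center}
{\sffamily\bfseries\LARGE
On the optimal approximation of the\\[0.3em] largest monotone part of a training set
}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study MaxCMS, the problem of keeping the heaviest part of a training set that agrees with monotonicity when the replies are partially ordered. If the order on the replies has width $k$, a $k$-approximation can be found in polynomial time. We prove that under the Unique Games Conjecture this ratio is exactly optimal for every $k$, even when the replies form a tree. For $m$ replies and an order of dimension 2, the optimal ratio under the same conjecture lies between $\lfloor\sqrt m\rfloor/4$ and $\sqrt m$. The other results need no conjecture. If the order has dimension $d$ and a fraction $\alpha$ of the weight can be kept, then a fraction $\alpha^d$ can be found, and finding $\alpha^{d-\varepsilon}$ is NP-hard. Exact solution is NP-hard for every fixed order on the replies except chains and the two-element antichain.
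\end{abstract}

\section{Introduction}

In many learning problems we know in advance that a larger object should receive a larger reply. A real training set contains errors and may contradict this knowledge. It is then natural to keep as many precedents as possible and to discard the others. Takhanov \cite{tak} posed this problem for partially ordered replies in the following form.

{\bf MaxCMS.} We are given a poset $P$ of $n$ objects, a poset $Q$ of $m$ replies, a function $\varphi:P\to Q$ and positive integer weights $w_v$, $v\in P$. The task is to find a set $S\subseteq P$ of the largest weight on which $\varphi$ is monotone.

{\bf Definition 1.} Objects $u<v$ are in conflict if $\varphi(u)\not\le\varphi(v)$. A set without conflicts is called acceptable. The largest weight of an acceptable set is denoted by $\OPT$, and the weight of $P$ by $W$. An algorithm has ratio $\rho$ if it always finds an acceptable set of weight at least $\OPT/\rho$.

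{\bf Definition 2.} The width of $Q$ is the size of its largest antichain. The dimension of $Q$ is the least number of total orders whose intersection is $Q$. When $d$ such total orders are given with the input, the problem is called $d$-MaxCMS. When $Q$ is fixed, it is called MaxCMS$(Q)$.

It is shown in \cite{tak} that 1-MaxCMS reduces to a flow problem and that MaxCMS is NP-hard. The main part of that paper is an approximate algorithm for 2-MaxCMS, a case which includes replies ordered as a tree. We ask how good such an algorithm can be.

The main answer is Theorem 6. Under the Unique Games Conjecture, the optimal ratio for 2-MaxCMS is exactly $k$ in terms of the width $k$, and $\Theta(\sqrt m)$ in terms of the number of replies. We first give the algorithms, which are simple, and then turn to the lower bounds.

\section{Training set monotonization and antichains}

For a strict partial order $\prec$ on $P$, let $\Pi(\prec)$ be the set of vectors $x\ge0$ whose sum over every chain is at most 1. This polytope is the convex hull of the indicator vectors of antichains, and a heaviest antichain can be found in polynomial time; see \cite{gls} or \cite[Section 4]{tak}. So, given $c\ge0$ and $x\in\Pi(\prec)$, we can find an antichain of $c$-weight at least $\sum_v c_vx_v$.

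The next algorithm rounds in one order after another, as is done for $d=2$ in \cite{tak}.

{\bf Theorem 1.} For an instance of $d$-MaxCMS with $\OPT=\alpha W$, an acceptable set of weight at least $\alpha^dW$ can be found in polynomial time.

{\bf Proof.} Let $Q$ be the intersection of $\le_1,\dots,\le_d$. Write $u\prec_i v$ if $u<v$ and $\varphi(u)>_i\varphi(v)$. These are strict partial orders, and a set is acceptable iff it is an antichain in each of them. Maximize $\sum w_vx_v$ over $\bigcap_i\Pi(\prec_i)$. This takes polynomial time, since a violated inequality is found by a longest path computation. The maximum is at least $\alpha W$, so by convexity $\sum w_vx_v^d\ge\alpha^dW$.

Put $S_0=P$. For $i=1,\dots,d$ let $S_i\subseteq S_{i-1}$ be a heaviest $\prec_i$-antichain for the weights $w_vx_v^{d-i}$, where $0^0=1$. Since $x\in\Pi(\prec_i)$,
\[
\sum_{v\in S_i}w_vx_v^{d-i}\ge\sum_{v\in S_{i-1}}w_vx_v^{d-i+1}.
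\]
Hence the acceptable set $S_d$ has weight at least $\alpha^dW$. $\square$

{\bf Theorem 2.} There are polynomial algorithms with

(a) ratio $k$, if $Q$ has width $k$;

(b) ratio $\sqrt m$ for 2-MaxCMS;

(c) ratio $2m^{2/3}$ for arbitrary $Q$.

{\bf Proof.} We use the standard partition argument \cite{hal}. Suppose $Q$ is divided into parts, and the objects with replies in the $i$-th part can be treated with ratio $\rho_i$. Then the best of the resulting sets gives ratio $\sum\rho_i$. For (a), divide $Q$ into $k$ chains by Dilworth's theorem and solve each part exactly.

For (b), the objects with any one reply form an acceptable set, so we can keep weight $W/m$. By Theorem 1 we can also keep $\OPT^2/W$. The larger of these numbers is at least their geometric mean $\OPT/\sqrt m$.

For (c), remove chains with at least $m^{1/3}$ elements while this is possible. There are at most $m^{2/3}$ of them. The rest of $Q$ is a union of $h<m^{1/3}$ disjoint antichains, of sizes $m_1,\dots,m_h$. An antichain has dimension at most 2, and $\sum\sqrt{m_i}\le\sqrt{hm}\le m^{2/3}$. $\square$

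\section{NP-hardness of MaxCMS$(Q)$}

In the reduction of \cite{tak} the set of replies grows with the input. Three replies are already enough.

{\bf Theorem 3.} MaxCMS$(Q)$ is polynomially solvable if $Q$ is a chain or $|Q|\le2$. For every other $Q$ it is NP-hard.

{\bf Proof.} Chains are covered by Theorem 1. With two replies the graph of conflicts is bipartite, so a heaviest independent set can be found.

Otherwise take incomparable replies $a,b$ and a third reply $c$. If $c$ is above one of $a,b$, then it is below neither. Reversing both $P$ and $Q$ preserves acceptable sets, so we may assume $a\not\le c$ and $b\not\le c$.

Given a graph $G=(V,E)$, make every vertex an object with reply $a$. For an edge $e=\{u,u'\}$ add objects $e_1,e_2,e_3,e_4$ with replies $c,b,a,b$, and put
\[
u<e_1,\quad e_2<e_1,\quad e_2<e_3<e_4,\quad u'<e_4 .
\]
Transitivity adds only $e_2<e_4$, which is not a conflict. So the graph of conflicts is $G$ with four new vertices inserted in every edge. With unit weights, $\OPT$ is the independence number of $G$ plus $2|E|$. $\square$

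\section{$d$-MaxCMS}

We now show that the exponent in Theorem 1 cannot be lowered. In this section both the objects and the replies are points of $\mathbb Z^d$, ordered coordinatewise. A finite set of such points has dimension at most $d$.

{\bf Theorem 4.} (a) For every $d\ge2$ and $0<\varepsilon<1$ there are arbitrarily small $\alpha>0$ for which it is NP-hard to distinguish $\OPT\ge\alpha W$ from $\OPT\le\alpha^{d-\varepsilon}W$.

(b) For some constant $c>0$ the ratio $n^c$ is NP-hard to achieve when $d=O(\log n)$.

A constraint system of arity $d$ has $n_0$ variables with values in $[R]=\{1,\dots,R\}$ and a multiset $E$ of constraints. A constraint consists of $d$ distinct variables and a list of allowed tuples. Let $K$ be the average length of a list, and let $\val$ be the largest fraction of constraints satisfied by one assignment. The system is partite if the variables are divided into $d$ parts and the $i$-th variable of every constraint lies in the $i$-th part.

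As in \cite{fglss}, our objects will be allowed tuples. We attach geometric tags to them in order to express inconsistency through two partial orders.

{\bf Lemma 1.} From a partite system and a positive integer $M$ one can construct, in time polynomial in $M$ and the size of the system, an instance in $\mathbb Z^d$ such that, for $N=M^3|E|$,
\[
W=KN,\qquad \val\le\frac{\OPT}{N}\le\val+\frac{3d^2n_0RK}{M}.
\]

{\bf Proof of lemma.} For $i\in[d]$ put $\lambda_i(z)=z_3-2iz_2+i^2z_1$ and $h_i=(1,i,i^2)$. Then $\lambda_j(h_i)=(i-j)^2$. For every tag $z\in[M]^3$, every constraint on variables $q_1,\dots,q_d$ and every allowed tuple $(a_1,\dots,a_d)$, create an object of weight 1. The $i$-th coordinates of this object and of its reply are
\[
(\lambda_i(z),\,q_i,\,a_i)\qquad\mbox{and}\qquad(\lambda_i(z),\,q_i,\,-a_i).
\]
Here the variables are numbered, and the triples are ordered lexicographically and replaced by their ranks. Coinciding objects have equal replies, and we merge them by adding weights.

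Fix an assignment and keep all objects whose tuples agree with it. Their weight is $N$ times the satisfied fraction. Among them $a_i$ is determined by $q_i$, so objects and replies are ordered in the same way in every coordinate. This proves the lower bound.

Now let $S$ be acceptable, and let $q$ be a variable of the $i$-th part. Call a tag bad for $q$ if two objects of $S$ with this tag give different values to $q$. Consider objects of $S$ with tags $z$ and $z+th_i$, $t\ge1$, which give $q$ the values $a$ and $a'$. If $a<a'$, the first object is smaller in every coordinate, while its reply is larger in the $i$-th coordinate. This is a conflict. So the values given to $q$ do not increase along a line with direction $h_i$, and such a line contains at most $R$ tags that are bad for $q$.

The cube $[M]^3$ is covered by at most $(1+i+i^2)M^2\le3d^2M^2$ such lines. Hence at most $3d^2M^2n_0R$ tags are bad for some variable, and each carries weight at most $K|E|$. The objects of $S$ with any other tag agree with a single assignment, so they have weight at most $\val\cdot|E|$. Summing over the tags gives the upper bound. $\square$

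{\bf Proof of theorem.} (a) Minzer and Zheng \cite[Theorem 1.4]{mz} proved that, for every $\xi>0$ and sufficiently large $R$, it is NP-hard to distinguish systems of arity $d$ with $\val\ge1/2$ from those with
\[
\val\le s:=R^{-(1-\xi)(d-1)} .
\]
Put $K_0=\lceil R^ds\rceil$. If $K>K_0$, a random assignment shows that $\val>s$, so we may assume $K\le K_0$.

Make the system partite by using a separate copy of the variables for each position. The value does not decrease. It grows by a factor of at most $d^d$, as we see by letting every original variable take the value of a random one of its copies.

Apply Lemma 1 with $M=\lceil3d^2n_0RK_0/s\rceil$. Then add $(K_0-K)N$ new objects of weight 1 which form an increasing chain with strictly decreasing replies. This makes $W=K_0N$ and raises $\OPT$ by at most $1\le sN$. For $\alpha=1/(2K_0)$ the two cases give
\[
\OPT\ge\alpha W\qquad\mbox{and}\qquad\OPT\le2(d^d+2)\,s\,\alpha W .
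\]
We have $\alpha\ge R^{-1-\xi(d-1)}/4$. Choose $\xi$ so that $(1-\xi)(d-1)>(1+\xi(d-1))(d-1-\varepsilon)$. Then $2(d^d+2)s\le\alpha^{d-1-\varepsilon}$ for large $R$.

(b) By the PCP theorem and parallel repetition \cite{raz}, for some constant $R$ it is NP-hard to distinguish $\val=1$ from $\val\le1/4$ for partite systems of arity 2. Take a regular graph of constant degree on the constraints whose nontrivial normalized eigenvalues are at most $1/4$ in absolute value. Put $t=\lceil\log_2|E|\rceil+1$. Every walk with $t$ vertices gives a constraint of arity $2t$, in which the $j$-th visited constraint is checked on the $j$-th copy of the variables.

The new system is partite and has polynomial size. It is satisfiable in the first case. In the second case the walk must visit $t$ prescribed sets of density at most $1/4$. The walk operator restricted to two such sets has norm at most $1/4+1/4$, so the value is at most $2^{1-t}\le1/|E|$. Lemma 1 with a polynomially large $M$ now gives a gap $|E|/2$ on $|E|^{O(1)}$ objects. $\square$

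\section{2-MaxCMS}

We come to the main result. A unique game consists of a bipartite multigraph with sides $U,V$ and a permutation $\pi_e$ of $[R]$ for every edge. A labeling $\sigma:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\sigma(v)=\pi_e(\sigma(u))$. The value of the game is the largest fraction of satisfied edges.

The Unique Games Conjecture (UGC) \cite{khot} states that for all $\varepsilon,\delta>0$ there is $R$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\delta$.

{\bf Definition 3.} For a family $\A$ of $b$-element sets, its shadow $\partial\A$ is the family of all $(b-1)$-element subsets of its members.

Every family of antichains with a small shadow makes the problem hard.

{\bf Theorem 5.} Let $\A$ be a nonempty family of $b$-element antichains of a finite poset $Q$, and let $T$ be a positive integer. Under UGC it is NP-hard to approximate MaxCMS$(Q)$ with any constant ratio less than
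\[
\frac{bT}{b+T-1}\cdot\frac{|\A|}{|\A|+(T-1)|\partial\A|}.
\]

A type is a pair $\tau=(t,A)\in[T]\times\A$, and $t$ is called its time. We write
\[
(t,A)\to(t',A')\quad\mbox{if}\quad t<t'\ \mbox{ and }\ |A\setminus A'|\le1 .
\]
A coloring assigns to some of the types $\tau=(t,A)$ a reply $c(\tau)\in A$. It is monotone if $c(\tau)\le c(\tau')$ whenever $\tau\to\tau'$ and both types are colored.

{\bf Lemma 2.} A monotone coloring colors at most $|\A|+(T-1)|\partial\A|$ types.

{\bf Proof of lemma.} Suppose $A$ is colored at $j\ge1$ times. Since $A$ is an antichain, all these types have the same color $a(A)$. There are at least $j-1$ numbers $t\in[T-1]$ such that $A$ is colored both at a time $\le t$ and at a time $>t$. For each such $t$, let $A$ claim the pair
\[
(t,\ A\setminus\{a(A)\})\in[T-1]\times\partial\A .
\]
Suppose $A$ and $A'$ claim the same pair. Then they differ in at most one element, and each of them is colored at some time before the other is. Hence $a(A)\le a(A')\le a(A)$, and so $A=A'$. Thus every pair is claimed at most once. Summing over $A$ gives the bound. $\square$

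The next lemma shows that a fractional coloring can do much better. Add two symbols $\bot,\top$ to the set $Q$. Define a new order by $\bot\sqsubseteq a\sqsubseteq\top$ for $a\in Q$, with distinct replies incomparable. For a small rational $\eta>0$ put
\[
p=\frac{1-(T+1)\eta}{b+T-1}.
\]
For $\tau=(t,A)$ define a probability distribution $\mu_\tau$ on $\Omega_\tau=A\cup\{\bot,\top\}$ by $\mu_\tau(a)=p$ for $a\in A$ and
\[
\mu_\tau(\bot)=(T-t)(p+\eta)+\eta,\qquad \mu_\tau(\top)=(t-1)(p+\eta)+\eta .
\]

{\bf Lemma 3.} If $\tau\to\tau'$, there is a distribution $\nu$ on $\Omega_\tau\times\Omega_{\tau'}$ with marginals $\mu_\tau,\mu_{\tau'}$ which is supported on pairs $y\sqsubseteq y'$, and whose support is a connected bipartite graph.

{\bf Proof of lemma.} Let $\tau=(t,A)$ and $\tau'=(t',A')$, and choose $0<\theta<\min(p,\eta/b)$. Define
\[
\begin{array}{ll}
\nu(a,a)=p-\theta,\quad \nu(a,\top)=\nu(\bot,a)=\theta & \mbox{for } a\in A\cap A',\\
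\nu(a,\top)=p & \mbox{for } a\in A\setminus A',\\
\nu(\bot,a)=p & \mbox{for } a\in A'\setminus A,
\end{array}
\]
together with $\nu(\bot,\bot)=\mu_{\tau'}(\bot)$, $\nu(\top,\top)=\mu_\tau(\top)$ and
\[
\nu(\bot,\top)=(t'-t)(p+\eta)-\theta|A\cap A'|-p|A\setminus A'|>0 .
\]
Summing rows and columns gives the required marginals. In the support, the left symbol $\bot$ is joined to every right symbol, and the right symbol $\top$ is joined to every left symbol. $\square$

We turn this gap into hardness with long codes, following the method of \cite{kmtv} for problems with strict constraints and the decoding of \cite{kkmo}. Our problem has one more difficulty. The order on the objects must be transitive, so an object can create conflicts between other objects even after it is deleted. We overcome this by using games whose degree does not depend on the completeness error. They are obtained by the zig-zag construction \cite{rvw}.

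{\bf Lemma 4.} Under UGC, for every $\delta>0$ there is $D$ with the following property. For every $\varepsilon>0$ there is $R$ such that it is NP-hard to distinguish $D$-regular games of value at least $1-\varepsilon$ from those of value at most $\delta$.

{\bf Proof of lemma.} Start with the gap $1-\varepsilon$ against $\delta/3$, and let $E$ be the multiset of edges. For every vertex, build on the edges incident to it a $D_0$-regular multigraph whose nontrivial normalized eigenvalues are at most $\delta/3$ in absolute value. Such expanders can be constructed on any number of points, with $D_0$ depending only on $\delta$.

Both sides of the new game are copies of $E$. Take an edge $e=(u,v)$, a neighbor $e'$ of $e$ in the expander at $u$, and a neighbor $e''$ of $e$ in the expander at $v$. For each such choice join the left copy of $e'$ to the right copy of $e''$, with the permutation $\pi_e$. The new game is regular of degree $D=D_0^2$. Its value is at least the old value, since each copy can inherit the label of the corresponding endpoint.

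Conversely, describe a new labeling by unit coordinate vectors $F(e),G(e)\in\mathbb R^R$ on the left and right copies. It satisfies the fraction
\[
\E_e\,\langle\pi_e(BF)(e),\,(B'G)(e)\rangle ,
\]
where $B$ and $B'$ average over neighbors in the left and right expanders. Replace them by the averages over all edges at the corresponding endpoint. Each operator changes by at most $\delta/3$ in norm, so the expression changes by at most $2\delta/3$. It becomes the expected value of a random labeling of the old game. $\square$

We also need influences. For a function $f$ on a product probability space $\Omega^R$, let $f=\sum_{I\subseteq[R]}f_I$ be its orthogonal (Efron--Stein) decomposition, and put
\[
\Inf_r^{\le\ell}(f)=\sum_{I\ni r,\ |I|\le\ell}\|f_I\|_2^2 .
\]
This is a convex function of $f$. If $f$ takes values in $[0,1]$, then each influence is at most 1 and their sum over $r$ is at most $\ell$. We use the following consequence of Mossel's correlation bound; see Theorem 1.14 of \cite{mos}, in its low-degree form, and Lemma 2.9 there.

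{\bf Fact.} Let $\nu$ be a distribution on a finite set $\Omega\times\Omega'$ whose support is a connected bipartite graph with sides $\Omega,\Omega'$. For every $\gamma>0$ there are $\kappa>0$ and $\ell$, independent of $R$, with the following property. Suppose $f:\Omega^R\to[0,1]$ and $f':\Omega'^R\to[0,1]$ have means at least $\gamma$, and $\E_{\nu^R}f(y)f'(y')=0$. Then $\Inf_r^{\le\ell}(f)\ge\kappa$ or $\Inf_r^{\le\ell}(f')\ge\kappa$ for some $r$.

{\bf Proof of theorem.} Fix small $\eta,\gamma>0$. Take $\kappa$ and $\ell$ that work in the Fact for all the finitely many distributions of Lemma 3. Put
\[
L=bT|\A|,\qquad s=\frac{|\A|+(T-1)|\partial\A|}{L},\qquad \delta=\frac{\gamma\kappa^2}{8\ell L}.
\]
Take $D$ from Lemma 4 for this $\delta$. After that choose $\varepsilon$ with $2\varepsilon D(D+1)^{2T}\le\gamma$, and consider a $D$-regular game given by that lemma.

{\it Construction.} A node is a triple $(v,\tau,x)$, where $v\in V$, $\tau$ is a type and $x\in\Omega_\tau^R$. Draw an arc from $(v,\tau,x)$ to $(v',\tau',x')$ if $\tau\to\tau'$ and there are edges $e=(u,v)$ and $e'=(u,v')$, possibly equal, such that
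\[
x_{\pi_e(r)}\sqsubseteq x'_{\pi_{e'}(r)}\quad\mbox{for all } r\in[R].
\]
Every arc increases the time, so a directed path has fewer than $T$ arcs.

A node $(v,\tau,x)$ with $\tau=(t,A)$ carries $b$ objects $(v,\tau,x,a)$, $a\in A$. Such an object has reply $a$ and weight $\mu_\tau^R(x)/(L|V|)$. The objects of one node are arranged in a chain in any way. For different nodes, one object is below another if a directed path leads from the first node to the second. This is a partial order, and the total weight is 1. The instance has polynomial size, and the weights become integers after scaling.

{\it Completeness.} Let $\sigma$ satisfy a fraction $1-\varepsilon$ of the edges. Call $v\in V$ good if no endpoint of an unsatisfied edge lies within distance $2T$ of $v$. There are at most $\varepsilon D|V|$ unsatisfied edges, and a ball of radius $2T$ has at most $(D+1)^{2T}$ vertices. So at least $(1-\gamma)|V|$ vertices are good.

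Keep the objects $(v,\tau,x,a)$ for which $v$ is good and $x_{\sigma(v)}=a$. Their weight is at least $(1-\gamma)p$. At most one object of each node is kept. On a directed path that starts over a good vertex, every arc comes from two satisfied edges. For such an arc
\[
x_{\sigma(v)}=x_{\pi_e(\sigma(u))}\sqsubseteq x'_{\pi_{e'}(\sigma(u))}=x'_{\sigma(v')}.
\]
So if one kept object is below another, their replies satisfy $a\sqsubseteq a'$, which means $a=a'$. The kept set is acceptable.

{\it Soundness.} Let $S$ be an acceptable set of weight more than $s+2\gamma$. We show that the game has value more than $\delta$. Let $F_{v,\tau,a}(x)$ be the indicator of $(v,\tau,x,a)\in S$. The objects of a node form a chain and have incomparable replies, so $\sum_aF_{v,\tau,a}\le1$. For $u\in U$ put
\[
g_{u,\tau,a}(y)=\E_{e=(u,v)}\,F_{v,\tau,a}(y\circ\pi_e^{-1}),
\]
where the average is over the edges at $u$. Since the game is regular, the weight of $S$ is the average over $u$ of
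\[
\frac1L\sum_{\tau,a}\E\,g_{u,\tau,a}.
\]
This quantity is at most 1, so it exceeds $s+\gamma$ for a fraction at least $\gamma$ of the vertices $u$.

Fix such a $u$. Color a type $\tau$ by some $a$ with $\E\,g_{u,\tau,a}\ge\gamma$, if there is one. The uncolored types contribute at most $\gamma$ in total to the displayed quantity, and each colored type contributes at most $1/L$. So more than $sL$ types are colored. By Lemma 2 there are types $\tau\to\tau'$ with colors $a\not\le a'$.

Let $\nu$ be their distribution from Lemma 3. Suppose that $g_{u,\tau,a}(y)>0$ and $g_{u,\tau',a'}(y')>0$ for some $(y,y')$ in the support of $\nu^R$. Then for some edges $e=(u,v)$ and $e'=(u,v')$ the set $S$ contains both
\[
(v,\tau,y\circ\pi_e^{-1},a)\quad\mbox{and}\quad(v',\tau',y'\circ\pi_{e'}^{-1},a').
\]
Their nodes are joined by an arc, so they are in conflict, which is impossible. Hence the Fact applies. One of the two functions, which we denote by $g_{u,\tau,a}$, has $\Inf_r^{\le\ell}\ge\kappa$ for some $r$. Put $\sigma(u)=r$. By convexity,
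\[
\E_{e=(u,v)}\,\Inf_{\pi_e(r)}^{\le\ell}(F_{v,\tau,a})\ge\kappa ,
\]
so this influence is at least $\kappa/2$ for a fraction at least $\kappa/2$ of the edges at $u$.

For every $v\in V$ list the coordinates that have influence at least $\kappa/2$ in one of the $L$ functions $F_{v,\tau,a}$. The list has at most $2\ell L/\kappa$ elements. Choose $\sigma(v)$ from it at random, and give arbitrary labels to the vertices that are still unlabeled. The expected fraction of satisfied edges is at least
\[
\gamma\cdot\frac\kappa2\cdot\frac{\kappa}{2\ell L}=2\delta .
\]

Thus it is NP-hard to distinguish $\OPT\ge(1-\gamma)p$ from $\OPT\le s+2\gamma$. As $\eta,\gamma\to0$, the quotient of these numbers tends to $1/((b+T-1)s)$, which is the number in the statement. $\square$

Let $Q_{k,H}$ be the union of $k$ chains with $H$ elements each, where elements of different chains are incomparable.

{\bf Theorem 6.} Assume UGC.

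(a) For every $k\ge2$ and $0<\varepsilon<1$ there is $H$ such that MaxCMS$(Q_{k,H})$ is NP-hard to approximate with ratio $k-\varepsilon$.

(b) For every finite poset $Q$ of width $k\ge16$, MaxCMS$(Q)$ is NP-hard to approximate with ratio $\lfloor\sqrt k\rfloor/4$. In particular, for $m\ge16$ the ratio $\lfloor\sqrt m\rfloor/4$ is NP-hard for 2-MaxCMS with $m$ replies.

{\bf Proof.} (a) Let $\A$ consist of the sets that have one element in each chain. Then $b=k$, $|\A|=H^k$ and $|\partial\A|=kH^{k-1}$. The bound of Theorem 5 equals
\[
\frac{kT}{k+T-1}\cdot\frac{H}{H+(T-1)k}.
\]
For $H=T^2$ it tends to $k$ as $T\to\infty$.

(b) Put $b=T=\lfloor\sqrt k\rfloor$, and let $\A$ consist of all $b$-element subsets of a largest antichain. Since $b^2\le k$,
\[
(T-1)\frac{|\partial\A|}{|\A|}=\frac{b(b-1)}{k-b+1}<1 .
\]
So the bound of Theorem 5 exceeds $b^2/(2(2b-1))>b/4$. For the last statement take $Q$ to be an antichain. $\square$

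The poset $Q_{k,H}$ has width $k$ and dimension 2: list its chains in one order and then in the opposite order. Adding a least element makes it a tree, and adding also a greatest element makes it a lattice. These additions preserve the width, the dimension and the hardness. So part (a) also holds for replies that form a tree or a lattice.

\section{Conclusion}

Let us compare these bounds with the earlier ones. For $d=2$ and $\alpha\ge1/2$, the algorithm of \cite{tak} keeps weight $\alpha^2W$. Theorem 1 gives the same guarantee for all $\alpha$. By Theorem 4, no polynomial algorithm has a smaller exponent for all $\alpha$ unless P$\,=\,$NP, even when objects and replies are points of the plane.

The graph of conflicts of 2-MaxCMS is a union of two comparability graphs. For such unions Chakaravarthy, Pandit, Roy and Sabharwal \cite{cprs} obtained ratio $O(\sqrt n)$ and excluded a constant ratio. Theorem 2(b) is a counterpart of their algorithm with the number of replies in place of the number of objects. Their lower bound concerns arbitrary unions and says nothing about a given order on the replies.

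Suppose that UGC holds and P$\,\ne\,$NP. Then Theorems 2 and 6 show that a class of orders on the replies admits a constant ratio if and only if its width is bounded. For width $k$, splitting the replies into $k$ chains and solving $k$ flow problems already gives the best possible ratio. For dimension 2, the ratio $\sqrt m$ is optimal up to a factor $4+o(1)$.

Two questions are left open. For $m$ replies of unrestricted dimension we only know that the optimal ratio is between $\Omega(m^{1/2})$ and $O(m^{2/3})$. Also, we have not proved Theorem 6 without UGC.

\end{document}
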